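# AGREEMENT NEEDS ONLY A SEED: NEAR-OPTIMAL COUPLING FOR FAIL-SAFE CONSENSUS OVER DEEP HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fail-safe consensus is only as specific as the agreement among its honest sources. On a deep hierarchy, such as the prefix tree of a language model, sources sample their reports, and independent samples separate almost at once. A shared seed can align them, but the known methods either enumerate exponentially many labels or couple one token at a time and lose a factor of order $\sqrt L$ at depth $L$. We show that neither loss is necessary. We give an exact sampler that queries only its own source's next-token probabilities. For any two sources at total variation distance $\Delta$ and Hellinger distance $H$, its outputs differ with probability at most $2\Delta/(1+\Delta)+\varepsilon H$, and it makes $L^{O(\sqrt{\log L}/\varepsilon)}$ queries in expectation. The first term is the worst-case optimum even with unlimited computation. In polynomial time, the factor $\sqrt L$ falls to $L^{\gamma}$ for any $\gamma>0$. As a result, sources that differ by $\sigma$ per token reach a safe consensus of depth $\Theta(1/\sigma^2)$ against any fixed corrupted fraction below one third. This order is optimal even with communication, while every token-by-token sampler can be held to $O(1/\sigma)$. The same theorem gives spherical-cube rounding in quasi-polynomial time.

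## 1 INTRODUCTION

Suppose that $M$ sources each report a leaf of a tree and that up to $f$ reports are corrupted. Anonymous (2027) shows that the finest safe answer is $Q_f$, the deepest subtree with more than $(M+f)/2$ reports. No safe aggregator can go deeper, so any further specificity has to come from the reports themselves. That work finds abstention to be the main cost of safety, and it leaves deep taxonomies and language-model agents untested.

In those settings the cost is severe. A language model defines a distribution on the leaves of a prefix tree, and its report is a sample. Even identical models produce samples that separate after a few tokens. Reporting probabilities to the deterministic safe rule does not help, since that rule needs a prefix with more than half of the mass.

Much of this disagreement is sampling noise, which a shared random seed can remove. Running one exponential race over all leaves makes two sources at total variation distance $\Delta$ disagree with probability at most $2\Delta/(1+\Delta)$. With $K$ tokens and depth $L$, this takes $K^L$ steps. Running one race per token is fast, but small differences then accumulate linearly, whereas the distance between the sources grows only like a square root. *Can sources that never communicate agree as deeply as their distributions allow, without enumerating the tree?*

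They can. Each source inserts random tags into its sample, so that every prefix states its own probability approximately. The seed can then thin the tagged tree at a rate that suits every source, leaving a small common set of candidates. The tags are noisy enough that they barely distinguish similar sources. Our contributions:

- **Near-optimal agreement without enumeration** (Theorem 1). An exact sampler approaches the optimal disagreement $2\Delta/(1+\Delta)$ in quasi-polynomial time, for all pairs of sources at once. In polynomial time it comes within a factor $L^\gamma$ of the Hellinger distance.
- **The price of serving every depth** (Theorems 2 and 3). One sampler serves all depths $k$ within a factor $O(\sqrt{\log k})$ of the Hellinger distance at depth $2k$, and this factor is optimal. Without lookahead, nearly identical sources can have agreement probability $e^{-\Omega(\sqrt L)}$.
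- **Quadratically deeper safe consensus** (Corollaries 1 and 2). With one label per source, $Q_f$ attains the optimal order of depth. The same sampler rounds real vectors with dimension-free Euclidean stability.

## 2 RELATED WORK

**Coupling without communication.** Correlated sampling goes back to Broder (1997), Kleinberg & Tardos (2002) and Holenstein (2007). Angel & Spinka (2019) analyse the exponential race, and Bavarian et al. (2020) prove that $2\Delta/(1+\Delta)$ is optimal in the worst case over large domains. These methods take time proportional to the domain size. For distributions given by sampling circuits, Bun et al. (2023) tie efficient correlated sampling to inverting one-way functions. We assume access to conditional probabilities and need no such inversion.

**Autoregressive models.** Shared-seed samplers are applied one token at a time in speculative decoding (Daliri et al., 2024), parallel sampling (Anari et al., 2024) and private ensembles (Cohen et al., 2023). Maximal couplings of whole sequences (Griffeath, 1975), including recent uses in model comparison (Zhang et al., 2026), need access to all the coupled laws. We know of no earlier subexponential sampler that comes within a constant factor of the sequence-level Hellinger distance while seeing only its own source.

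**Robust aggregation.** Dhasade et al. (2026) and Dubey et al. (2026) aggregate scores from partly corrupted predictors. Consensus sampling (Kalai et al., 2025) bounds the probability of unsafe generations by having all models score proposed outputs. We keep the label-only rule of Anonymous (2027) and change how the labels are drawn.

**Rounding and borrowed tools.** Kindler et al. (2008) construct a Euclidean-stable rounding of $\mathbb R^L$ that takes exponential time. Hopkins et al. (2024) relate efficient low-surface tilings to replicable estimation. Our cosine window comes from the first of these works. Noise on dyadic intervals is the binary-tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Searching a random tree of candidates recalls tree coding (Jelinek, 1969). We also use tree percolation (Lyons, 1990), size-biasing (Lyons et al., 1995) and the retained path of conditional particle methods (Andrieu et al., 2010). The new step is to make the tags describe the probability of the tagged sequence itself.

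## 3 SETTING

**Hierarchies and sources.** We identify a node $w$ with the set of labels below it, a *ball*. We make three assumptions.

**(A1)** All leaves have depth $L$, and a label is a path $y=(y_1,\dots,y_L)$.

**(A2)** A source is a law $p$ on labels, with at most $K$ children of positive probability at each node. A *query* at a node $w$ with $p(w)>0$ returns $p(\cdot\mid w)$. Arithmetic and elementary functions on real numbers cost one step each.

**(A3)** All sources share a *seed*: a table of independent random variables indexed by finite keys, read on demand.

**Definition 1 (Seeded sampler).** A seeded sampler computes a label $Y_p$ from the seed and from queries to $p$ alone, so that $Y_p$ has law exactly $p$.

For two laws, write
$$\Delta=\tfrac12\|p-q\|_1,\qquad H=\|\sqrt p-\sqrt q\|_2,\qquad \Lambda=\min\{H,\ \Delta\log(e^2/\Delta)\}.$$
Then $\Delta\le\Lambda\le H$. A subscript $k$ refers to the marginals at depth $\min(k,L)$. Every coupling, with or without communication, disagrees with probability at least $\Delta$.

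A *race* on weights $W_i\ge0$ selects the index that minimizes $E_i/W_i$, where the $E_i$ are independent standard exponentials. It selects $i$ with probability proportional to $W_i$. The following bound is standard.

**Lemma 1 (Shared races).** *Two races with the same exponentials and finitely supported weights $W,W'$ have different winners with probability at most $\sum_i|W_i-W_i'|\big/\sum_i\max(W_i,W_i')$.*

**Corruption and safe depth.** Source $m$ draws a clean report from $p_m$. An adversary who sees the seed and all clean reports then replaces at most $f$ of them, where $M>3f$. The *safe depth* is the largest depth of a ball with more than $(M+3f)/2$ clean reports. Such a ball meets the quota after every corruption, so $Q_f$ always reaches this depth. Anonymous (2027, Corollary 1) shows that it is exactly the worst-case depth of $Q_f$.

## 4 AGREEMENT FROM A SEED AND ITS PRICE

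We first treat one target depth, then all depths together, and then samplers without lookahead. Proofs are in Appendix B.

**Theorem 1 (Near-optimal agreement).** *Let $a\ge1$ be an integer, and put*
$$J=\lceil\log_2L\rceil+1,\qquad \beta=\sqrt{(1+\pi^2/a^2)^J-1}.$$
*Under (A1) to (A3), there is a seeded sampler with expected time $K(2L)^{O(a)}$ such that, for all $p$ and $q$,*
$$\Pr[Y_p\ne Y_q]\le\frac{2\Delta}{1+\Delta}+13\beta\Lambda .$$
*It makes $(2L)^{O(a)}$ queries in expectation. In particular:*

*(i) For $0<\varepsilon\le1$, expected time $K(2L)^{O(\sqrt{\log 2L}/\varepsilon)}$ gives $\Pr[Y_p\ne Y_q]\le 2\Delta/(1+\Delta)+\varepsilon\Lambda$.*

*(ii) For $0<\gamma\le1$, expected time $K(2L)^{O(1/\sqrt\gamma)}$ gives $\Pr[Y_p\ne Y_q]\le15(4L)^\gamma\Lambda$.*

The theorem makes no assumption about the entropy, memory or smallest probabilities of a source. Its proof has three parts. The first handles sources whose prefix probabilities are approximately public.

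**Definition 2 (Flatness).** Let $r$ be a positive function on the nodes of a tree, equal to 1 at the root and nonincreasing along paths. A law $P$ is *$R$-flat for $r$* if, for every node $w$ and every depth $k$,
$$P(w)\le R\,r(w),\qquad \sum_{w:\ \operatorname{depth}w=k,\ P(w)>0}r(w)\le R .$$

**Proposition 1 (Flat laws can be coupled).** *Fix $r$, $R$ and $0<\varepsilon\le1$ on a tree of depth $L$. There is a seeded sampler for finitely supported $R$-flat laws that queries $O(L^3R^2/\varepsilon^2)$ nodes in expectation. On two such laws at total variation distance $\delta$, it disagrees with probability at most $(1+\varepsilon)\,2\delta/(1+\delta)$.*

*Proof sketch.* The seed deletes edges so that each node $w$ stays connected to the root with probability $r(w)$. A source explores the surviving part of its support and races the leaves $x$ with weights $P(x)/r(x)$. Many independent copies make the total weight concentrate. One more copy, forced to contain an ordinary sample, makes the output exact. □

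**Tags.** The second part makes every source flat for one common $r$. Pad the tree with single-child nodes so that $L=2^{J-1}$. For real $s$, define a law on the integers by
$$\kappa(z\mid s)=\frac1a\cos^2\!\Big(\frac{\pi(z-s)}{2a}\Big)\,\mathbf 1[|z-s|<a].$$
Given a label $y$, attach a tag $z_I$ to each dyadic interval $I\subseteq[L]$, shorter intervals first:
$$S_I=-\sum_{k\in I}\log p(y_k\mid y_{<k})-\sum_{I'\subsetneq I}\log\kappa(z_{I'}\mid S_{I'}),\qquad z_I\sim\kappa(\cdot\mid S_I).\tag{1}$$
Here $I'$ ranges over dyadic intervals. Thus $z_I$ reports, to within $a$, the surprisal of everything inside $I$, including the smaller tags.

The $k$-th step of the *tagged tree* consists of $y_k$ and the tags of the intervals that end at $k$. Let $P$ and $Q$ be the tagged laws of $p$ and $q$. Erasing the tags recovers $p$ and $q$. Let $\mathcal D_k$ be the set of maximal dyadic intervals in $[k]$. For a tagged node $w$ of depth $k$, define
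$$r(w)=\min_{0\le j\le k}\exp\Big(-\sum_{I\in\mathcal D_j}z_I\Big).\tag{2}$$
This function reads only the tags, so it is the same for all sources.

**Proposition 2 (Tags flatten every source).** *Every tagged law is $R$-flat for (2), with $R=e^{2aJ}$. Each of its nodes has at most $KR$ children of positive probability, which can be computed with one query to $p$.*

**Proposition 3 (Tags keep similar sources close).** *For all $p$ and $q$, $\ \frac12\|P-Q\|_1\le\Delta+3\beta\Lambda$.*

*Proof sketch.* When the source moves, $S_I$ moves by minus the score of the block $I$. The window has Fisher information at most $\pi^2/a^2$. Each of the $J$ scales therefore multiplies the total Fisher information by at most $1+\pi^2/a^2$. A martingale inequality gives the corresponding bound in total variation. □

**Every depth at once.** The aggregator does not know in advance where the quorum will end. Applying Theorem 1 to blocks of doubling length removes the need for a target depth. Call two sources *$\sigma$-close* if their next-token laws have Hellinger distance at most $\sigma$ at every node that both support.

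**Theorem 2 (All depths).** *There is a seeded sampler that produces its first $k$ tokens in expected time $K(2k)^{O(\sqrt{\log 2k})}$ and satisfies, for all $p$, $q$ and $k$,*
$$\Pr[Y_p\text{ and }Y_q\text{ differ by depth }k]\le3\sqrt{\log_2(4k)}\;H_{2k}.$$
*For $\sigma$-close sources, this probability is at most $11\sigma\sqrt k$.*

Call a sampler *causal* if, for every $k$, any two laws with the same depth-$k$ marginal receive the same first $k$ tokens almost surely. Every token-by-token sampler is causal, however it reuses its randomness. So is every sampler whose disagreement at each depth $k$ is bounded by a finite multiple of $H_k$.

**Theorem 3 (Lookahead is necessary).** *(i) For every causal sampler on $\{0,1\}^L$ and every integer $n\ge1$, there are product laws $p,q$ with Hellinger distance $2\sin(\pi/4n)$ in each coordinate and*
$$\Pr[Y_p=Y_q]\le(1-1/n)^L.$$
*In particular, for $0<\delta\le1$, some pair with $H\le\delta$ agrees with probability at most $e^{-\delta\sqrt L/3}$.*

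*(ii) Suppose that a sampler on $\{0,1\}^L$ disagrees by depth $k$ with probability at most $c_kH_{2k}$, for all $p,q,k$ and finite constants $c_k$. Then $c_k\ge(2/\pi)\sqrt m$ at every depth $k=3^{m-1}\le L$.*

Both lower bounds allow unlimited computation.

## 5 CONSEQUENCES

### 5.1 Safe consensus becomes quadratically deeper

**Corollary 1 (The depth of safe consensus).** *Let $M>3f$ and $f\ge1$.*

*(i) Suppose that all sources use the sampler of Theorem 2, and let $\bar H_{2k}$ be the mean of $H_{2k}(p_m,p_{m'})$ over all $M^2$ ordered pairs. Then*
$$\Pr[\text{safe depth}<k]\le\frac{6M}{M-3f}\sqrt{\log_2(4k)}\;\bar H_{2k}.$$
*If the sources are pairwise $\sigma$-close, this probability is at most $22M\sigma\sqrt k/(M-3f)$.*

*(ii) Let $\sigma=2\sin(\pi/4n)$ and $k\le L$. For every causal sampler on $\{0,1\}^L$, there are pairwise $\sigma$-close sources for which $\Pr[\text{safe depth}\ge k]\le e^{-k\sigma/2}$.*

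*(iii) For those same sources, every coupling of the clean reports has $\Pr[\text{safe depth}\ge k]\le(M/f)\,e^{-k\sigma^2/2}$, even with communication.*

*(iv) Under every coupling and every corruption, each set $U$ of labels satisfies $\Pr[Q_f\subseteq U]\le\frac3M\sum_mp_m(U)$.*

For fixed $f/M\in(0,1/3)$ and a deep enough tree, the best depth that can be guaranteed is therefore $\Theta(1/\sigma^2)$, and a seed suffices to attain it. Using Theorem 1(ii) in each block gives depth $\sigma^{-2+\eta}$ in polynomial time, for any $\eta>0$. By part (iv), a kind of output that the clean sources rarely produce also remains rare as a consensus.

### 5.2 Stable rounding in quasi-polynomial time

**Corollary 2 (Spherical-cube rounding).** *There is a seeded map $T:\mathbb R^L\to\mathbb Z^L$, computable in expected time $(2L)^{O(\sqrt{\log 2L})}$, such that for all $\theta,\theta'$,*
$$\|T(\theta)-\theta\|_\infty<1,\qquad \Pr[T(\theta)\ne T(\theta')]\le4\|\theta-\theta'\|_2 .$$
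*For each $\gamma>0$, polynomial time suffices if the constant 4 is replaced by $O(L^\gamma)$.*

This is the dimension-free stability of Kindler et al. (2008). Rounding the coordinates separately gives a bound in $\|\theta-\theta'\|_1$, which can be $\sqrt L$ times larger.

## 6 DISCUSSION AND LIMITATIONS

**Operating envelope.** The gain is largest when sources differ a little at each of many uncertain steps. A seed cannot reconcile sources whose distributions are far apart, and agreement does not imply correctness.

**Limitations.** The results are theoretical. We have not optimized the exponents, and the sampler as stated is not a practical decoder. Exactness holds in the model of (A2) and (A3), whereas an implementation would use finite precision and a keyed hash. We do not know whether a constant factor is attainable in polynomial time. We also do not know whether a subexponential sampler can remove the logarithm from $\Lambda$, which matters when $\Delta$ is very small.

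## 7 CONCLUSION

Once the aggregator is optimal, the depth of safe consensus depends on how the honest reports are coupled. Sources with a shared seed can approach the best communication-free coupling of whole sequences in quasi-polynomial time, each querying only itself. For sources that are close at every token, this squares the depth that token-by-token sampling can guarantee and matches the order attainable with communication.

## A NOTATION AND POSITIONING

Lowercase $p,q$ denote sources, and uppercase $P,Q$ denote flat or tagged laws. A node is *supported* if it has positive probability. We write $u\wedge x$ for the deepest common ancestor of $u$ and $x$, and $v\preceq x$ if $v$ is a prefix of $x$.

Table 1: Exact seeded samplers at depth $L\ge2$.

| Sampler | Time | Disagreement bound |
|---|---|---|
| One race over all leaves | $K^{O(L)}$ | $2\Delta/(1+\Delta)$ |
| One race per token | $O(KL)$ | $O(\sqrt L)\,H$ |
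| Theorem 1(ii) | $KL^{O(1/\sqrt\gamma)}$ | $O(L^\gamma)\,\Lambda$ |
| Theorem 1(i) | $KL^{O(\sqrt{\log L}/\varepsilon)}$ | $2\Delta/(1+\Delta)+\varepsilon\Lambda$ |

## B PROOFS

We use one outside inequality (Burkholder, 1988). Let $(F_k)$ and $(G_k)$ be Hilbert-space martingales that start at zero and satisfy $\|G_k-G_{k-1}\|\le\|F_k-F_{k-1}\|$. Then, for $1<s\le2$,
$$\|G_L\|_{L^s}\le\|F_L\|_{L^s}/(s-1).\tag{3}$$

**Proof of Lemma 1.** If $W_i,W_i'>0$, conditioning on $E_i$ shows that both races select $i$ with probability
$$\Big(\sum_j\max\{W_j/W_i,\ W_j'/W_i'\}\Big)^{-1}\ge\frac{\min(W_i,W_i')}{\sum_j\max(W_j,W_j')}.$$
Sum over $i$. If one weight vector is zero, we count the winners as different, and the bound equals 1. □

**Proof of Proposition 1.** Put $V=(L+1)R$ and $N=\lceil100LV/\varepsilon^2\rceil$. The sampler uses an independent part of the seed for each of three steps.

1. Draw a leaf with law $P$, the *spine*, by one race among the children of each node along the way.
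2. Make copies $0,\dots,N$ of the tree. In each copy, open the edge into $u$ independently with probability $r(u)/r(\text{parent of }u)$. In copy 0, also open all edges of the spine. Call a node *live* in a copy if its whole path is open.
3. Race the pairs $(i,x)$, where $x$ is a leaf, with weights $W^P(i,x)=\mathbf 1[x\text{ live in copy }i]\,P(x)/r(x)$. Output the leaf of the winner.

Let $\mathbb E_0$ denote expectation when no path is forced open. Let $\mathbb E_x$ denote expectation when the path to a fixed leaf $x$ is forced open in copy 0, which is the same as conditioning $x$ to be live there. Put $X_i^P=\sum_xW^P(i,x)$. Without forcing, a node $u$ is live with probability $r(u)$, so $\mathbb E_0X_i^P=1$. Under $\mathbb E_x$, it is live in copy 0 with probability $r(u)/r(u\wedge x)$. Hence, for every leaf $x$, supported or not,
$$\mathbb E_xX_0^P=\sum_{x'}\frac{P(x')}{r(x'\wedge x)}\le\sum_{v\preceq x}\frac{P(v)}{r(v)}\le V.\tag{4}$$
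For every nonnegative function $F$ of the edge configuration,
$$\sum_xP(x)\,\mathbb E_xF=\mathbb E_0[X_0^PF].\tag{5}$$
The left side is the expectation of $F$ in the sampler's configuration. Together, (4) and (5) give $\mathbb E_0(X_i^P)^2\le V$. The same statements hold for $Q$. Below, sums over $i$ run from 0 to $N$ unless marked, and $0/0=0$.

*Exactness.* If $F$ is symmetric in the copies, we may replace $X_0^P$ in (5) by $\sum_iX_i^P/(N+1)$. The output is therefore $x$ with probability
$$\mathbb E_0\Big[X_0^P\,\frac{\sum_iW^P(i,x)}{\sum_iX_i^P}\Big]=\frac{\mathbb E_0\sum_iW^P(i,x)}{N+1}=P(x).$$

*Cost.* A search from the root visits only supported live nodes. By flatness, each copy $i\ge1$ has at most $(L+1)R=V$ of them in expectation. Averaging over the spine, the expected number in copy 0 is
$$\sum_{u:P(u)>0}r(u)\sum_x\frac{P(x)}{r(u\wedge x)}\le\sum_{u:P(u)>0}r(u)\sum_{v\preceq u}\frac{P(v)}{r(v)}\le V^2.$$
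The total is at most $NV+V^2=O(L^3R^2/\varepsilon^2)$.

*Changing the weights.* Introduce a hybrid race that uses the weights $W^Q$ in the configuration with the spine of $P$. Put
$$A_i=\sum_x|W^P(i,x)-W^Q(i,x)|,\qquad C_i=\sum_x\max\{W^P(i,x),W^Q(i,x)\}.$$
By Lemma 1, (5) and symmetry, the race of $P$ and the hybrid differ with probability at most
$$\mathbb E_0\Big[X_0^P\frac{\sum_iA_i}{\sum_iC_i}\Big]=\mathbb E_0\Big[A_0\frac{\sum_iX_i^P}{\sum_iC_i}\Big]=\sum_x|P(x)-Q(x)|\;\mathbb E_x\frac{\sum_iX_i^P}{\sum_iC_i}.\tag{6}$$
Let $\mu=N(1+\delta)$. The sum $\sum_{i\ge1}C_i$ has mean $\mu$, and its variance is at most $4NV$ because $C_i\le X_i^P+X_i^Q$. For $0\le b\le c$ we have $b/c\le b/\mu+(\mu-c)_+/\mu$. With (4), this gives
$$\mathbb E_x\frac{\sum_iX_i^P}{\sum_iC_i}\le\frac{N+V+2\sqrt{NV}}{\mu}=\frac{(1+\sqrt{V/N})^2}{1+\delta}.$$
So (6) is at most $(1+\varepsilon/10)^2\cdot2\delta/(1+\delta)$.

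*Changing the spine.* Both spines pass through a node $w$ with probability at most $\min\{P(w),Q(w)\}$. By Lemma 1, they then separate with probability at most $\|P(\cdot\mid w)-Q(\cdot\mid w)\|_1$. The product of these two bounds is at most
$$|P(w)-Q(w)|+\sum_{u\text{ child of }w}|P(u)-Q(u)|.$$
Summing over internal nodes, the spines differ with probability at most $4L\delta$.

If the spines agree, the hybrid is the race of $Q$. Otherwise, condition on the two spines, which are independent of the rest of the seed. The hybrid and the race of $Q$ have the same weights in copies $1,\dots,N$. By Chebyshev's inequality, $\sum_{i\ge1}X_i^Q<N/2$ with probability at most $4V/N$. Outside this event, each race has its winner in copy 0 with probability at most $2V/N$, by (4). If neither does, their winners coincide.

The hybrid and the race of $Q$ thus differ with probability at most $4L\delta\cdot8V/N\le0.32\,\varepsilon^2\delta$. The claim follows from $\delta\le2\delta/(1+\delta)$ and $(1+\varepsilon/10)^2+0.32\,\varepsilon^2\le1+\varepsilon$. □

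**Lemma 2 (The window).** *Each $\kappa(\cdot\mid s)$ is a probability law on at most $2a$ integers, and $\kappa(z\mid s)$ is continuously differentiable in $s$. Under this law, $\partial_s\log\kappa$ has mean zero and second moment at most $\pi^2/a^2$.*

*Proof.* Split the $2a$ integers in $(s-a,s+a]$ into pairs $z,z+a$. In each pair the squared cosines sum to 1, and so do the squared sines. Hence $\sum_z\kappa=1$. The derivative $\partial_s\kappa$ is continuous and vanishes wherever $\kappa$ does, so differentiating this identity gives mean zero. On the support,
$$\frac{(\partial_s\kappa)^2}{\kappa}=\frac{\pi^2}{a^3}\sin^2\Big(\frac{\pi(z-s)}{2a}\Big),$$
which sums to at most $\pi^2/a^2$. □

**Proof of Proposition 2.** The quantity $S_I$ depends only on the tokens up to the end of $I$ and on the tags strictly inside $I$. Every dyadic interval in $[k]$ lies in exactly one member of $\mathcal D_k$, and $|\mathcal D_k|\le J$. By (1), a supported node $w$ of depth $k$ has
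$$P(w)=\prod_{I\in\mathcal D_k}e^{-S_I}\,\kappa(z_I\mid S_I),\qquad |z_I-S_I|<a.\tag{7}$$
It follows that $P(w)\le e^{aJ}\exp(-\sum_{I\in\mathcal D_k}z_I)$. Apply this bound to every prefix of $w$. Since probabilities do not increase along a path, $P(w)\le e^{aJ}r(w)$.

In the other direction, (2) and (7) give
$$\sum_{w:\ \operatorname{depth}w=k,\ P(w)>0}r(w)\le e^{aJ}\;\mathbb E_P\prod_{I\in\mathcal D_k}\frac1{\kappa(z_I\mid S_I)}.$$
Condition on the tokens and on the tags strictly inside the members of $\mathcal D_k$. The tags $z_I$ with $I\in\mathcal D_k$ are then independent, and each factor has expectation at most $2a$. The sum is therefore at most $(2ae^a)^J\le e^{2aJ}$.

One step adds a token and at most $J$ tags, so it has at most $K(2a)^J\le KR$ supported outcomes. Their probabilities need one new query. □

**Proof of Proposition 3.** Assume $p\ne q$. Let $p_t=(1-t)p+tq$, and let $P_t$ be its tagged law. For a tagged leaf $x=(y,z)$,
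$$P_t(x)=p_t(y)\prod_I\kappa(z_I\mid S_I).$$
Order the factors by increasing interval length, and read the product as zero from its first zero factor on. At any $t$, the factors up to and including the first zero are continuous, and all factors are at most 1. So $P_t(x)$ is continuous on $[0,1]$, and it is continuously differentiable wherever it is positive. Integrating its derivative over that set and summing over $x$ gives
$$\|P-Q\|_1\le\int_0^1\mathbb E_{P_t}\big|\partial_t\log P_t\big|\,dt.\tag{8}$$

Fix $t\in(0,1)$ and define
$$d_k=\partial_t\log p_t(y_k\mid y_{<k}),\qquad g_I=\sum_{k\in I}d_k,\qquad \xi_I=\partial_t\log\kappa(z_I\mid S_I).$$
Under $p_t$, the $d_k$ are martingale differences with sum $g=(q(y)-p(y))/p_t(y)$. We have $\partial_t\log P_t=g+\sum_I\xi_I$, and differentiating (1) gives
$$\xi_I=-(\partial_s\log\kappa)(z_I\mid S_I)\Big(g_I+\sum_{I'\subsetneq I}\xi_{I'}\Big).$$

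Condition on $y$ and reveal the tags by increasing interval length. By Lemma 2, the $\xi_I$ are martingale differences in this order, so they are conditionally orthogonal. With $b=\pi^2/a^2$ and $v_I=\mathbb E[\xi_I^2\mid y]$, we obtain
$$v_I\le b\Big(g_I^2+\sum_{I'\subsetneq I}v_{I'}\Big).$$
Let $T_j=\sum_{|I|<2^j}v_I$. Each shorter dyadic interval lies in exactly one of length $2^j$. Hence $T_0=0$ and
$$T_{j+1}\le(1+b)\,T_j+b\sum_{|I|=2^j}g_I^2 .$$
Iterating,
$$\mathbb E\Big[\Big(\sum_I\xi_I\Big)^2\,\Big|\,y\Big]=T_J\le\sum_{j=0}^{J-1}c_j\sum_{|I|=2^j}g_I^2,\qquad c_j=b(1+b)^{J-1-j}.\tag{9}$$
The coefficients satisfy $\sum_jc_j=\beta^2$.

Let $e_k$ be the vector indexed by dyadic intervals whose entry at $I$ is $\sqrt{c_j}$ if $k\in I$ and $|I|=2^j$, and zero otherwise. Then $\|e_k\|=\beta$, and the right side of (9) equals $\|\sum_kd_ke_k\|^2$. Jensen's inequality and (3) give, for $1<s\le2$,
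$$\mathbb E|\partial_t\log P_t|\le\mathbb E|g|+\mathbb E\Big\|\sum_kd_ke_k\Big\|\le2\Delta+\frac{\beta}{s-1}\|g\|_{L^s(p_t)}.\tag{10}$$

*The Hellinger bound.* Take $s=2$. By Cauchy–Schwarz, $(\sqrt p+\sqrt q)^2\le p_t/(t(1-t))$ pointwise. So $\|g\|_{L^2(p_t)}\le H/\sqrt{t(1-t)}$, which integrates to $\pi H$. By (8) and (10),
$$\tfrac12\|P-Q\|_1\le\Delta+\tfrac\pi2\beta H.$$

*The total variation bound.* Put $\lambda=1/\log(e^2/\Delta)\le\frac12$ and $s=1/(1-\lambda)$. Since $\mathbb E|g|=2\Delta$ and $|g|\le1/\min(t,1-t)$,
$$\frac{\|g\|_{L^s(p_t)}}{s-1}\le\frac{1-\lambda}{\lambda}\,(2\Delta)^{1-\lambda}\min(t,1-t)^{-\lambda}.$$
The right side integrates to $2\Delta^{1-\lambda}/\lambda$, and $\Delta^{-\lambda}\le e$. Hence
$$\tfrac12\|P-Q\|_1\le\Delta+e\beta\Delta\log(e^2/\Delta).$$
Both constants, $\pi/2$ and $e$, are below 3. □

**Proof of Theorem 1.** Run the sampler of Proposition 1 on the tagged law, with $R=e^{2aJ}$ and accuracy $1/a$, and erase the tags. Proposition 2 shows that this is allowed, and the output has law $p$. Since $2^J\le4L$, we have $R\le(4L)^{3a}$. The sampler visits $O(L^3R^2a^2)$ nodes in expectation, each at the cost of one query and $KR\operatorname{poly}(L)$ steps. This gives the query and time bounds.

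The map $\delta\mapsto2\delta/(1+\delta)$ is increasing and 2-Lipschitz. By Propositions 1 and 3,
$$\Pr[Y_p\ne Y_q]\le\Big(1+\frac1a\Big)\Big(\frac{2\Delta}{1+\Delta}+6\beta\Lambda\Big)\le\frac{2\Delta}{1+\Delta}+\Big(\frac2a+12\beta\Big)\Lambda.$$
Since $\beta\ge\pi/a$, the main bound follows.

For (i), take $a=\lceil60\sqrt J/\varepsilon\rceil$. Then $\beta^2\le2\pi^2J/a^2$, so $13\beta\le\varepsilon$. For (ii), take $a=\lceil\sqrt{8/\gamma}\,\rceil$. Then $\beta\le e^{\pi^2J/(2a^2)}\le(4L)^{8/a^2}\le(4L)^\gamma$, and $2\Delta\le2\Lambda$. □

**Proof of Theorem 2.** Cut the path at depths $1,2,4,\dots$, ending at $L$. Sample each block from its conditional law by Theorem 1(i) with $\varepsilon=1$, using a fresh part of the seed. The output is exact. At most $\log_2(4k)$ blocks are needed to reach depth $k$, and they end before depth $2k$. This gives the time bound.

Consider a block from depth $n$ to depth $n'$. Let $h_w$ be the Hellinger distance between its two conditional laws after a commonly supported prefix $w$. The first disagreement falls in this block with probability at most
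$$3\sum_w\min\{p(w),q(w)\}\,h_w\le3\Big(\sum_w\sqrt{p(w)q(w)}\,h_w^2\Big)^{1/2}=3\sqrt{H_{n'}^2-H_n^2}.$$
The inequality is Cauchy–Schwarz, and the equality follows from $H^2=2-2\sum\sqrt{pq}$. Summing over blocks and applying Cauchy–Schwarz again proves the first bound.

For $\sigma$-close sources, the same identity applied to single steps gives $H_{n'}^2-H_n^2\le(n'-n)\sigma^2$. The square roots of the block lengths sum to at most $\sqrt{2k}/(\sqrt2-1)$, so the total is at most $11\sigma\sqrt k$. □

**Proof of Theorem 3.** (i) Consider the finite family of product laws whose $k$-th bit equals 1 with probability $\sin^2(\pi j_k/2n)$, where $j_k\in\{0,\dots,n\}$. For almost every seed, causality holds across the whole family and every output lies in the support of its law. Fix such a seed.

Choose the pairs $(j_k,j_k')$ independently and uniformly among the $2n$ ordered pairs of adjacent integers in $\{0,\dots,n\}$. They define laws $p,q$ with the stated distance in each coordinate. Given the earlier pairs, the two $k$-th output bits are functions $\phi(j_k)$ and $\psi(j_k')$, with $\phi(0)=\psi(0)=0$ and $\phi(n)=\psi(n)=1$. Each of the sequences
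$$\phi(0),\psi(1),\phi(2),\dots\qquad\text{and}\qquad\psi(0),\phi(1),\psi(2),\dots$$
must change value somewhere. They use disjoint ordered pairs, so at least two of the $2n$ pairs produce different bits. The outputs therefore agree with probability at most $(1-1/n)^L$. Averaging over the seed, some fixed pair $p,q$ satisfies the same bound.

For the last claim, take $n=\lceil2\sqrt L/\delta\rceil\le3\sqrt L/\delta$ and use $H\le\pi\sqrt L/(2n)$.

(ii) Place $m$ bits at depths $1,3,\dots,3^{m-1}$ and make all other steps deterministic. If two such laws have the same marginal on their first $i$ bits, then $H_{2\cdot3^{i-1}}=0$. The sampler is thus causal in these bits. By (i), at $k=3^{m-1}$,
$$1-(1-1/n)^m\le c_k\,\pi\sqrt m/(2n).$$
Multiply by $n$ and let $n\to\infty$. □

**Proof of Corollary 1.** (i) If the safe depth is below $k$, every depth-$k$ ball holds at most a fraction $(M+3f)/2M$ of the clean reports. At least a fraction $(M-3f)/2M$ of the ordered pairs then differ by depth $k$. Apply Markov's inequality and Theorem 2.

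(ii) Apply Theorem 3(i) to the first $k$ bits, with later bits deterministic. Give $p$ to $\lceil M/2\rceil$ sources and $q$ to the others. Sources with the same law give the same report. Neither group alone exceeds $(M+3f)/2$, so safe depth $k$ requires the groups to agree. This has probability at most $e^{-k/n}\le e^{-k\sigma/2}$.

(iii) A ball with more than $(M+3f)/2$ reports contains at least $f$ reports from each group and at least $M/4$ from one of them. It therefore gives at least $fM/4$ agreeing pairs across the groups. There are at most $M^2/4$ such pairs. Each agrees to depth $k$ with probability at most $\sum_w\sqrt{p(w)q(w)}=(1-\sigma^2/2)^k$. Apply Markov's inequality.

(iv) The ball $Q_f$ contains more than $(M-f)/2>M/3$ clean reports. The expected number of clean reports in $U$ is $\sum_mp_m(U)$, so Markov's inequality applies again. □

**Proof of Corollary 2.** Let $p_\theta(y)=\prod_k\kappa(y_k\mid\theta_k)$ on $\mathbb Z^L$, using the window with parameter 1. Then $K=2$, and every supported $y$ satisfies $\|y-\theta\|_\infty<1$. By Lemma 2, the continuous, piecewise smooth curve $s\mapsto\sqrt{\kappa(\cdot\mid s)}$ has speed at most $\pi/2$ in $\ell_2$. Squared Hellinger distance is subadditive over products, so
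$$H(p_\theta,p_{\theta'})\le\tfrac\pi2\|\theta-\theta'\|_2.$$
Put $T(\theta)=Y_{p_\theta}$. Theorem 1(i) with $\varepsilon=\frac12$ bounds the disagreement by $\frac52H\le4\|\theta-\theta'\|_2$. Theorem 1(ii) gives the polynomial-time statement. □
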